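# Stages versus Ramps: The Limits of Increasing Epsilon-Greedy Exploration on Multi-Task Locks

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising ϵ within an episode can speed up Q-learning on a sequence of sparse-reward tasks. In this paper, we study how far this idea can be taken on deterministic combination locks with $m$ tasks of length $n$, when ties are broken by a fixed default policy. Suppose each task can be found with probability at least $1/K$ per episode under some increasing profile of ϵ. For a fixed action set and $n\ge\sqrt K$, we prove that staged schedules need $K^{(1/4+o(1))\ln K/\ln\ln K}$ episodes per task in the worst case, even when tuned to the lock. The constant $1/4$ is sharp. Up to a factor logarithmic in $m$, one fixed gradual ramp needs only $K^5$ episodes per task, and one random ramp needs only $Ke^{O(\sqrt{\ln K})}$. This last overhead is unavoidable: when the state does not reveal mistakes, the best possible algorithm needs $Ke^{(2+o(1))\sqrt{\ln K}}$ episodes per task.

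## Introduction

An agent that explores at random must decide where in an episode to do so. Rao and Narasimhan (2021) propose $m$-stage ϵ-greedy, which exploits at the start of an episode, acts uniformly at the end, and uses one intermediate rate in between. For $m$ tasks of length $n$ and $A$ actions, they give a bound of $O(m(2A)^n\ln m)$ episodes. They close by suggesting that ϵ could instead rise smoothly.

Their bound treats every action in a task as something to be guessed. If the agent's default behavior is right at most steps, a long task can be far easier than this, and the shape of the schedule matters. We give a task difficulty at most $K$ if some increasing profile of ϵ finds it with probability at least $1/K$. We then ask how close a schedule that does not know the task can come to $K$ episodes.

We obtain the following worst-case answers on combination locks with fixed tie-breaking. Here $A$ is fixed, the lower bounds assume $n\ge\sqrt K$, and the upper bounds omit a factor logarithmic in $m$.

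| Exploration | Episodes per task |
|---|---|
| Staged, including $m$-stage ϵ-greedy (best member of the family) | $K^{(1/4+o(1))\ln K/\ln\ln K}$ |
| Increasing, with $k$ positive rates per episode ($k$ fixed) | $K^{\Theta((\ln K)^{1/k})}$ |
| Increasing within episodes, decreasing across them | between $K^{1+\Omega(1)}$ and $K^5$ |
| Increasing within episodes | $Ke^{\Theta(\sqrt{\ln K})}$ |
| Any algorithm, when the state hides mistakes | $Ke^{(2+o(1))\sqrt{\ln K}}$ |

For instance, when $K=n^2$, a random ramp uses $n^{2+o(1)}$ episodes per task, while every staged schedule needs $n^{(1-o(1))\ln n/\ln\ln n}$.

## Related Work

Combination locks are the standard hard case for undirected exploration (Koenig and Simmons 1993). Dann et al. (2022) bound the sample complexity of ϵ-greedy through a myopic exploration gap, with the exploration rule held fixed across episodes. Laidlaw, Russell, and Dragan (2023) analyze an algorithm that commits to a growing prefix and explores after it. Pîslar et al. (2022) study switching within an episode empirically. These works do not compare a schedule with the best increasing one. In evolutionary computation, Doerr, Doerr, and Kötzing (2015) use summable position-dependent mutation rates to handle an unknown problem size, and our fixed ramp is in the same spirit.

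Our random ramp follows the principle of guessing by sampling from a universal distribution (Merhav and Cohen 2020). The closest result we know for monotone rates is that of Kotłowski, Koolen, and Malek (2016), who obtain log-loss regret $O(n^{1/3}\ln^{2/3}n)$ in online isotonic regression. Here that corresponds to an overhead of $\exp(O(n^{1/3}\ln^{2/3}n))$, whereas our overhead does not depend on $n$. We borrow their observation that rounding an isotonic fit has only a second-order cost.

Our counting argument uses the isotonic maximum likelihood estimator (Ayer et al. 1955) and the decomposition of a path along its concave majorant (Bizley 1954; Spitzer 1956; Abramson and Pitman 2011). The resulting growth rate has the same form as the count of unordered factorizations of the integers up to $K$ (Oppenheim 1927).

## Background

The actions are $0,\dots,A-1$, with $A\ge2$. We write $\beta=1-1/A$.

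**Definition 1 ($m$-task lock).** A lock has a secret sequence of $mn$ actions. The state is the list of actions played so far. For each $i\le m$, step $in$ pays reward 1 if the first $in$ actions were all correct. All other rewards are 0.

Locks are generalized $m$-task MDPs in the sense of Rao and Narasimhan. We use their tabular Q-learner, which starts from $Q=0$ and replays each episode backwards, with learning rate 1 and any discount in $(0,1]$. At step $t$ of episode $h$ it acts uniformly with probability $\epsilon(h,t)$ and greedily otherwise. It *solves* the lock if its final greedy policy is optimal.

Ties go to action 0. Any other fixed default policy reduces to this one by relabeling. The assumption matters, since with uniformly random tie-breaking ϵ has no effect inside an unlearned task.

Call a task *learned* once its reward has been collected in an earlier episode. By induction over episodes, $Q$ is positive exactly on the correct actions of learned tasks. The greedy action is therefore correct on learned tasks and is 0 on the others. This is also true if every mistake leads to one absorbing state, so all our bounds for schedules hold on that chain as well.

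## Ramped Epsilon Greedy Exploration

We read each task backwards. Its *word* is $w=(w_1,w_2,\dots)$, where $w_x$ is the correct action at the $x$th step from the end of the task, and $w_x=0$ for $x>n$. A position with $w_x\ne0$ is a *deviation*. The length $|w|$ is the position of the last deviation, or 0 if there is none.

A *ramp* is a sequence $1\ge\epsilon_1\ge\epsilon_2\ge\dots\ge0$, indexed in the same direction. Define

$$C(\epsilon,w)=\sum_{x:\,w_x\ne0}\ln\frac{A}{\epsilon_x}+\sum_{x:\,w_x=0}\ln\frac1{1-\beta\epsilon_x},\qquad c(w)=\min_\epsilon C(\epsilon,w).$$

Thus $e^{-C(\epsilon,w)}$ is the probability of playing $w$ when the greedy action is 0. An optimal ramp vanishes beyond $|w|$. Since $\epsilon_x/A\le1-\beta\epsilon_x\le e^{-\epsilon_x/2}$, position $x$ always costs at least $\epsilon_x/2$. Hence

$$x\epsilon_x\le\sum_j\epsilon_j\le 2C(\epsilon,w).\tag{1}$$

**Definition 2 (Schedules).** A schedule $\epsilon(h,t)$ may be random, but is drawn before training without knowledge of the secret. It is *increasing* if it is nondecreasing in $t$. An increasing schedule is

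- *staged* if each episode uses at most one value in $(0,1)$;
- *$k$-level* if each episode uses at most $k$ positive values;
- *annealed* if it is nonincreasing in $h$.

Vanilla ϵ-greedy is staged, and so is $m$-stage ϵ-greedy with any number of stages.

**Definition 3 (Ramped ϵ-greedy).** Fix a distribution over ramps and divide training into $m$ equal phases. In each episode of phase $i$, draw a fresh ramp and set $\epsilon(h,t)=\epsilon_{\max(1,\,in-t+1)}$.

This schedule is increasing, and it is annealed if the ramp is deterministic.

## Examples

Throughout, $L=\ln K\ge1$. In this section $L$ is large. We use the fact that a block of at most $s$ positions with one deviation costs at most $\ln(eAs)$ at rate $1/s$, because $(1-1/s)^{s-1}\ge1/e$.

### One Early Turn

Let

$$N=\lfloor e^{L/2}\rfloor,\qquad s=\lceil L\rceil,\qquad d=\Big\lfloor\frac{L/2-\ln(eA)}{\ln(eAs)}\Big\rfloor\sim\frac{L}{2\ln L}.$$

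Place deviations at $s,2s,\dots,ds$ and at $N$. The agent must leave its default once near the start and several times near the reward. Using rate $1/s$ up to $ds$ and then rate $1/N$ up to $N$ shows that $c(w)\le L$. Also $|w|\le\sqrt K$.

### Turns at Many Scales

For an integer $q\ge1$, let

$$B=\frac{L}{(q+1)\ln(2eA)},\qquad R=\lfloor B^{1/q}\rfloor,$$

and suppose $R\ge16$. Concatenate segments $j=0,\dots,q$. Segment $j$ consists of $d_j=\lfloor B/R^j\rfloor$ blocks of length $s_j=2^{R^j}$, each with one deviation at its last position. Note that $B/2\le d_jR^j\le B$.

Using rate $1/s_j$ on segment $j$ gives $c(w)\le\sum_jd_jR^j\ln(2eA)\le L$. Since $B\le L/4$, we also have $|w|\le L2^{L/4}\le\sqrt K$.

## Theoretical Analysis

**Definition 4 (Difficulty).** Let $W_L=\{w:c(w)\le L\}$, and let $W_{L,n}$ consist of its words of length at most $n$. The class $\mathcal M_K$ contains the $m$-task locks whose words all lie in $W_{L,n}$.

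Methods may depend on $m,n,A$ and $K$. A family of methods *needs $f$ episodes per task* if every member using at most $mf$ episodes has success probability below $2/3$ on some lock in $\mathcal M_K$. We say *$f$ episodes per task suffice* if, for every $\delta\in(0,1)$, some member solves each lock in $\mathcal M_K$ with probability at least $1-\delta$ in $m\lceil f\ln(m/\delta)\rceil$ episodes. Asymptotics are for $K\to\infty$ with $A$ fixed, uniformly in $m$.

We prove five statements.

**Proposition 1.** *Let $n\ge\sqrt K$. For staged schedules, $\exp((\frac14+o(1))L^2/\ln L)$ episodes per task are needed and suffice.*

**Proposition 2.** *Let $n\ge\sqrt K$. For $k$-level schedules with $k$ fixed, $\exp(\Theta(L^{1+1/k}))$ episodes per task are needed and suffice. If $k$ varies with $K$, then $K^{O(1)}$ suffice if and only if $k=\Omega(\ln L)$.*

**Proposition 3.** *For annealed schedules, $K^5$ episodes per task suffice. There is $\eta=\eta(A)>0$ such that $K^{1+\eta}$ are needed when $K$ is large and $n\ge\sqrt K$.*

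**Proposition 4.** *For increasing schedules, $Ke^{23\sqrt L}$ episodes per task suffice, for all $n$, $A$ and $L\ge1$.*

**Proposition 5.** *Suppose $\ln n/\sqrt L\to\infty$, as holds when $n\ge\sqrt K$. For arbitrary algorithms, $Ke^{(2+o(1))\sqrt L}$ episodes per task are needed and suffice.*

**Remark 1.** The lower bounds in Propositions 1 and 2 each use a single lock. They hold even if each episode's profile is chosen with full knowledge of that lock and of all earlier episodes.

We first reduce learning to the cost of one word.

**Lemma 1.** *(a) If a random ramp satisfies $\mathbb E\,e^{-C(\epsilon,w)}\ge p$ for all $w\in W_L$, then $1/p$ episodes per task suffice for ramped ϵ-greedy.*

*(b) Fix $m'\ge1$ tasks with nonzero words. Suppose that in every episode, the profile on each of these tasks, reversed and padded with zeros, has cost at least $\ln(1/p)$ on that task's word. Then $H\le m'(1/(4ep)-1)$ episodes solve the lock with probability at most $1/4$.*

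*Proof.* (a) Suppose exactly $i-1$ tasks are learned at some episode of phase $i$. The learned tasks require the greedy action, just as the padding zeros of the $i$th word do. So the episode collects reward $i$ with probability at least $p$. With $\lceil\ln(m/\delta)/p\rceil$ episodes per phase, phase $i$ is the first to end with its task unlearned with probability at most $\delta/m$.

(b) Each of the $m'$ tasks must be learned. There are at most $\binom{H+m'}{m'}$ nondecreasing lists of episodes in which their rewards can first be collected. Conditioning on the history at the start of each such task shows that a given list has probability at most $p^{m'}$. The total is at most $(ep(H/m'+1))^{m'}\le1/4$. □

**Lemma 2.** *The ramp $\epsilon_x=\min(1/2,\,2L^2/x^2)$ has $C(\epsilon,w)\le5L$ for every $w\in W_L$. In particular, $|W_L|\le e^{5L}$.*

*Proof.* Let $\epsilon^*$ be optimal for $w$. By (1), $\epsilon^*_x\le\min(1,2L/x)$, so $\epsilon_x/A\ge(\epsilon_x^*/A)^2$. The deviations therefore cost at most $2L$. Comparison with an integral gives $\sum_x\epsilon_x\le2L$. As $-\ln(1-z)\le3z/2$ on $[0,1/2]$, the other positions cost at most $3L$. The last claim follows from $\sum_we^{-C(\epsilon,w)}\le1$. □

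Thus, if each word in $W_L$ has a ramp of a given type with cost at most $D$, we can use the ramp of a uniformly random word. By Lemma 1(a), $e^{D+5L}$ episodes per task then suffice.

*Proof of Proposition 1.* For the lower bound, give every task the One Early Turn word. Consider a staged ramp of cost at most $L^2$. By (1), $0<\epsilon_N\le2L^2/N<1$. Every rate up to position $N$ is therefore either 1 or $\epsilon_N$.

Consider the block of length $s$ ending at $js$, where $j\le d$. If $\epsilon_{js}=1$, the whole block has rate 1 and costs $s\ln A\ge L/2$. Otherwise its deviation costs at least $\ln(N/(2L^2))$. Hence every staged ramp costs at least

$$d\,(L/2-O(\ln L))=(\tfrac14-o(1))L^2/\ln L,$$

and Lemma 1(b) applies.

For the upper bound, take any nonzero $w\in W_L$, with optimal ramp $\epsilon^*$ and length $N$. Put $\tau=(\ln L)^2/L$, and let $a$ be the number of positions with $\epsilon^*_x\ge\tau$. Use rate 1 on $[1,a]$, rate $1/N$ on $(a,N]$, and rate 0 afterwards. By (1), $a\le2L/\tau$, so the first part costs $o(L^2/\ln L)$. If $a=N$, we are done.

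Otherwise let $d$ count the deviations in $(a,N]$. The second part costs at most $d\ln(AN)+1$. Under $\epsilon^*$, the deviation at $N$ costs at least $\ln(AN/(2L))$ by (1), and each of the other $d-1$ costs at least $\ln(1/\tau)$. Therefore

$$d\ln(1/\tau)+\ln(AN)\le L+O(\ln L).$$

The arithmetic–geometric mean inequality now gives

$$d\ln(AN)\le\frac{(L+O(\ln L))^2}{4\ln(1/\tau)}=(\tfrac14+o(1))\frac{L^2}{\ln L}.\qquad\square$$

*Proof of Proposition 2.* For the upper bound, let $\epsilon^*$ be optimal for $w\in W_L$, and put $v_x=\ln(1/\epsilon_x^*)$ for $x\le|w|$. The cost of the last deviation shows that $v_x\le L$. With $\rho=L^{1/k}$, round each $v_x$ up to the set $\{\rho,\rho^2,\dots,\rho^k\}$.

Zeros become no more expensive. A deviation now costs at most $\rho(v_x+1)+\ln A\le3\rho(v_x+\ln A)$. The total cost is at most $3L^{1+1/k}$, which is $O(L)$ when $k=\Omega(\ln L)$.

For the lower bound, give every task the Turns at Many Scales word, with $q\ge k$. Take a $k$-level ramp of finite cost, and let $r_j>0$ be its rate at the end of the first half of segment $j$. At least $q+1-k$ indices $j$ satisfy $r_j=r_{j+1}$.

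For each such $j$, the rate is a constant $r$ on the second half of segment $j$ and the first half of segment $j+1$. These intervals are disjoint for different $j$. There are two cases.

- If $r\le s_{j+1}^{-1/2}$, the second half of segment $j$ has at least $d_j/2$ deviations. They cost at least $d_jR^{j+1}(\ln2)/4\ge RB/12$.
- Otherwise, each position in the first half of segment $j+1$ costs at least $r/2$. Their total is at least $d_{j+1}\sqrt{s_{j+1}}/4\ge d_{j+1}R^{j+2}/4\ge RB/8$. Here we used $2^{v/2}\ge v^2$ for $v\ge16$.

So the ramp costs at least $(q+1-k)RB/12$. For fixed $k$, taking $q=k$ gives $\Omega(L^{1+1/k})$. Along any sequence with $k=o(\ln L)$, taking $q=2k-1$ gives $\Omega(RL)$ with $R\to\infty$. Lemma 1(b) completes the proof. □

The remaining proofs need the optimal ramp explicitly. Plot the number of deviations among the first $x$ positions, for $0\le x\le|w|$, and take the least concave majorant. Its maximal linear pieces divide the positions into *faces*. Let $y_x$ be the slope of the face containing $x$, with $y_x=0$ beyond $|w|$. Define

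$$\phi(y,r)=y\ln\frac Ar+(1-y)\ln\frac1{1-\beta r},\qquad g(y)=\min_{0\le r\le1}\phi(y,r),$$

with $0\cdot\infty=0$. The unique minimizer is $r=\min(1,y/\beta)$. The next lemma is the classical description of the isotonic estimator.

**Lemma 3.** *Every ramp satisfies $C(\epsilon,w)\ge\sum_x\phi(y_x,\epsilon_x)$. The ramp $\epsilon_x^*=\min(1,y_x/\beta)$ is optimal, and under it a face of length $\ell$ with $d$ deviations costs $\ell g(d/\ell)$.*

*Proof.* Assume the cost is finite. For $x\le|w|$, put $u_x=\ln(A(1-\beta\epsilon_x)/\epsilon_x)$, which is nondecreasing. The sums $S_x=\sum_{j\le x}(\mathbf 1[w_j\ne0]-y_j)$ are nonpositive and vanish at the ends of faces. Summation by parts gives

$$C(\epsilon,w)-\sum_x\phi(y_x,\epsilon_x)=\sum_{x<|w|}S_x(u_x-u_{x+1})\ge0.$$

Equality holds if the ramp is constant on faces. The ramp $\epsilon^*$ is constant on faces and minimizes every term $\phi(y_x,\cdot)$. □

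*Proof of Proposition 3.* The upper bound follows from Lemmas 1(a) and 2.

For the lower bound, let $w$ consist of $j=\lfloor L/\ln A\rfloor$ consecutive ones. Let $w'$ repeat $0001$ up to length $j'=4\lfloor L/(4g(1/4))\rfloor$. Each word has a single face, lies in $W_{L,n}$, and has optimal cost $L-O(1)$. Since $g(1/4)<\ln A$, both $j$ and $j'-j$ are $\Omega(L)$.

Put $E_y(r)=\phi(y,r)-g(y)$. The functions $E_0,E_{1/4},E_1$ are nonnegative and lower semicontinuous, with unique zeros $0<1/(4\beta)<1$ respectively. By compactness, there is $\kappa_0>0$ such that

$$E_1(r)+E_{1/4}(r')\ge\kappa_0\ \text{ if } r\le r',\qquad E_0(r)+E_{1/4}(r')\ge\kappa_0\ \text{ if } r\ge r'.$$

Let $\epsilon,\epsilon'$ be pointwise comparable ramps. If $\epsilon\le\epsilon'$, apply the first inequality on $[1,j]$. If $\epsilon\ge\epsilon'$, apply the second on $(j,j']$. By Lemma 3, for some $\eta>0$ and all large $L$,

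$$C(\epsilon,w)+C(\epsilon',w')\ge2(1+2\eta)L.$$

Fix a realization of an annealed schedule. On any one task, its profiles in different episodes are pairwise comparable. So one of the two words costs at least $(1+2\eta)L$ on that task in every episode. One of the words has this property on at least $m/2$ tasks.

By Lemma 1(b), the lock using that word throughout is solved in $mK^{1+\eta}$ episodes with probability at most $1/4$. Averaging over realizations, one of the two locks is solved with probability at most $5/8<2/3$. □

*Proof of Proposition 4.* Write a rate as $A/(e^u+A-1)$ with $u\in[0,\infty]$. Position $x$ then costs $\psi(u)+u\mathbf 1[w_x\ne0]$, where

$$\psi(u)=\ln(1+(A-1)e^{-u}).$$

Let $\lambda=-\psi'=1-e^{-\psi}$, which is $\beta$ times the rate. It is decreasing, and $\psi''\le\lambda$.

Set $\theta=1/(4\sqrt L)$. For $i\ge0$, let $u_i=\theta i^2$ and $b_i=\lceil1/\psi(u_i)\rceil$, and draw independent geometric variables with

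$$P(G_i=\nu)=\big(1-e^{-\theta^2(i+1)^2}\big)\,e^{-\nu\theta^2(i+1)^2},\qquad\nu=0,1,\dots$$

Almost surely, only finitely many are nonzero. The random ramp has $G_0b_0$ positions at level $u_0$, then $G_1b_1$ at level $u_1$, and so on, followed by rate 0. Given $w\in W_L$, we turn its optimal ramp into one outcome of this distribution.

*Rounding the rates.* Consider a face with length $\ell$, $d$ deviations and optimal parameter $u$. Its cost $\kappa=du+\ell\psi(u)$ satisfies $du\le\kappa$. Each deviation costs at least $\ln2$, so $d\le3\kappa/2$. By Lemma 3, $\ell\lambda(u)\le d$, with equality if $u>0$.

Round $u$ up to the nearest $u_i$. Nothing changes if $u=0$. Otherwise $\theta(i-1)^2<u$, and so

$$(u_i-u)^2\le\theta^2(2i-1)^2\le8\theta u+\theta^2.$$

The function $v\mapsto dv+\ell\psi(v)$ has derivative zero at $u$ and second derivative at most $d$ for $v\ge u$. The cost of the face therefore rises by at most $d(4\theta u+\theta^2/2)\le5\theta\kappa$. The total increase is at most $5\theta L$. In both cases we also have $\theta(i+1)^2\le2u+2$, since $\theta\le1/4$ and $(i+1)^2\le2(i-1)^2+8$.

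*Rounding the lengths.* Let level $i$ now have $\ell_i$ positions and $d_i$ deviations, and put $\nu_i=\lceil\ell_i/b_i\rceil$. We have $1/b_i\le\min(1,\psi(u_i))\le2\lambda(u_i)$ and $\ell_i\lambda(u_i)\le d_i$. Every used level contains a deviation, so $\nu_i\le3d_i$. Consequently,

$$S:=\theta^2\sum_i\nu_i(i+1)^2\le3\theta\sum_{\text{faces}}d(2u+2)\le15\theta L.$$

Stretch each level $i$ to length $\nu_ib_i$. No position's parameter increases, so the sum of the parameters over deviations does not increase. The sum of the $\psi$ terms rises by at most $(b_i-1)\psi(u_i)<1$ for each used level.

At most $1/\theta$ levels have $\theta(i+1)\le1$, and every other used level contributes at least 1 to $S$. Stretching therefore costs at most $1/\theta+S$.

*The probability of this outcome.* We have $G_i=\nu_i$ for all $i$ with probability $e^{-S}\prod_{j\ge1}(1-e^{-\theta^2j^2})$. Moreover,

$$\sum_{j\ge1}-\ln(1-e^{-\theta^2j^2})\le\frac1\theta\int_0^\infty-\ln(1-e^{-z^2})\,dz=\frac{\sqrt\pi\,\zeta(3/2)}{2\theta}<\frac{5}{2\theta}.$$

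Adding the three estimates gives

$$-\ln\mathbb E\,e^{-C(\epsilon,w)}\le L+35\theta L+\frac7{2\theta}<L+23\sqrt L.$$

Lemma 1(a) completes the proof. □

For Proposition 5 we count the words of small cost. For $\theta>0$, define

$$a_\ell=\frac1\ell\sum_{d=1}^{\ell}\binom\ell d(A-1)^de^{-(1+\theta)\ell g(d/\ell)}.$$

**Lemma 4.** *As power series in $z$,*

$$\sum_wz^{|w|}e^{-(1+\theta)c(w)}=\exp\Big(\sum_{\ell\ge1}a_\ell z^\ell\Big).\tag{2}$$

*As $\theta\to0$, we have $\theta\sum_\ell a_\ell\to1$. The same limit holds for the sum over $\ell\le\ell_0$, provided $\theta\ln\ell_0\to\infty$.*

*Proof.* For rational $y\in(0,1]$, consider strings in which the fraction of deviations is exactly $y$ and no prefix has a larger fraction. Include the empty string. Bizley's formula (1954) states that their generating function by length is

$$\exp\Big(\sum_{\ell\ge1:\ y\ell\in\mathbb Z}\frac1\ell\binom{\ell}{y\ell}(A-1)^{y\ell}z^\ell\Big).$$

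The formula is stated there for binary strings. The factor $(A-1)^{y\ell}$ labels the deviations, and the case $y=1$ is a geometric series.

A word is uniquely a concatenation of such strings in decreasing order of $y$, namely its faces. By Lemma 3, substituting $ze^{-(1+\theta)g(y)}$ for $z$ and multiplying over $y$ gives (2).

Now write $\sum_\ell a_\ell=\sum_{d\ge1}\sum_{\ell\ge d}\ell^{-1}p_{\ell,d}\,e^{-\theta\ell g(d/\ell)}$, where

$$p_{\ell,d}=\max_{0\le\lambda\le\beta}\binom\ell d\lambda^d(1-\lambda)^{\ell-d}\le1.$$

For $d<\ell$, Stirling's bounds give $p_{\ell,d}\le\sqrt{\ell/(2\pi d(\ell-d))}$.

First take the terms with $\ell\le2d$. We have $\sum_{\ell=d}^{2d}p_{\ell,d}/\ell\le3/\sqrt d$ and $\ell g(d/\ell)\ge d\ln2$. These terms total at most $\sum_d3d^{-1/2}2^{-\theta d}=O(\theta^{-1/2})$, which is negligible.

For $\ell>2d$, we have $p_{\ell,d}\le d^{-1/2}$ and

$$\ell g(d/\ell)=d\ln\frac{(A-1)\ell}{d}+(\ell-d)\ln\frac{\ell}{\ell-d}\ge d\ln\frac\ell d.$$

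Comparison with an integral gives

$$T_d:=\theta\sum_{\ell>2d}\frac{p_{\ell,d}}{\ell}e^{-\theta\ell g(d/\ell)}\le\frac{\theta}{\sqrt d}\int_d^\infty\Big(\frac dx\Big)^{\theta d}\frac{dx}x=d^{-3/2}.$$

For fixed $d$ and $\ell\to\infty$, we have $p_{\ell,d}\to d^de^{-d}/d!$ and $\ell g(d/\ell)=d\ln\ell+O_d(1)$. Since $\theta\sum_\ell\ell^{-1-\theta d}\to1/d$, it follows that $T_d\to d^{d-1}e^{-d}/d!$. The terms with $\ell>\ell_0$ contribute $O_d(\ell_0^{-\theta d})\to0$ to $T_d$.

By dominated convergence, both limits equal

$$\sum_{d\ge1}\frac{d^{d-1}e^{-d}}{d!}=1,$$

the total mass of the Borel distribution with parameter 1. □

*Proof of Proposition 5.* We first show that $V=|W_{L,n}|$ satisfies

$$\ln V=L+(2+o(1))\sqrt L.\tag{3}$$

Since $|W_s|\le e^{(1+\theta)s}\sum_we^{-(1+\theta)c(w)}$, Lemma 4 with $\theta=s^{-1/2}$ gives

$$e^{-s}|W_s|\le e^{(2+o(1))\sqrt s}\qquad(s\to\infty).\tag{4}$$

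This is the upper half of (3).

For the lower half, fix $\xi\in(0,1)$ and set $\theta=(1+\xi)/\sqrt L$. Let $M(s)=e^{-s}|W_{s,n/2}|$ and

$$Z=\sum_{|w|\le n/2}e^{-(1+\theta)c(w)}=(1+\theta)\int_0^\infty M(s)e^{-\theta s}\,ds.$$

By Lemma 4, $F=\sum_{\ell\le\sqrt n}a_\ell\sim1/\theta$. In particular, $\sqrt n\ge4F$ eventually. Expanding (2) and applying Markov's inequality to a Poisson variable of mean $F$, we get

$$Z\ge\sum_{j\le\sqrt n/2}\frac{F^j}{j!}\ge\frac{e^F}2=\exp\Big(\frac{1+o(1)}{1+\xi}\sqrt L\Big).$$

Write $s=\sigma^2L$. By (4), for any fixed $\xi'>0$ the integrand is at most a constant times

$$\exp\Big(\big((2+\xi')\sigma-(1+\xi)\sigma^2\big)\sqrt L\Big).$$

The quadratic $2\sigma-(1+\xi)\sigma^2$ attains its maximum $1/(1+\xi)$ only at $\sigma=1/(1+\xi)$, which lies strictly between $1-\xi$ and 1. Taking $\xi'$ small shows that $\sigma\notin[1-\xi,1]$ contributes $o(Z)$. Hence some $s\in[(1-\xi)^2L,L]$ has $M(s)\ge Ze^{\theta s}/(4L)$, and so

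$$\ln M(s)\ge\Big(\frac1{1+\xi}+(1+\xi)(1-\xi)^2-o(1)\Big)\sqrt L.$$

Insert $j=\lfloor(L-s)/\ln A\rfloor$ arbitrary letters in front of each word of $W_{s,n/2}$. Using rate 1 on these letters adds $j\ln A$ to the cost, and $j\le n/2$ eventually. The resulting words are distinct members of $W_{L,n}$. Thus $V\ge A^je^sM(s)\ge e^LM(s)/A$. Letting $\xi\to0$ proves (3).

An algorithm can replay the tasks it has found and guess the next word uniformly from $W_{L,n}$. As in Lemma 1(a), $V$ episodes per task suffice.

Conversely, fix a deterministic algorithm using $H$ episodes. After each episode, record the largest number of rewards collected in any episode so far. These records determine the whole interaction, by induction. Indeed, states reveal only the algorithm's own actions, and the rewards of an episode that sets no new record are determined by the words already found.

There are $\binom{H+m}{m}$ possible lists of records, so the algorithm outputs an optimal policy on at most that many of the $V^m$ locks. If $H\le m(V/(4e)-1)$, this is at most a quarter of them. Averaging over the random seed extends the bound to randomized algorithms. □

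## Discussion

On locks with long tasks and a fixed default policy, the gradual increase suggested by Rao and Narasimhan improves on stages by a superpolynomial factor. A single task can require exploration at many scales, and on the order of $\ln\ln K$ distinct rates are needed to serve them all at polynomial cost. Coming within $K^{o(1)}$ of a tuned schedule also requires giving up monotone annealing across episodes. Beyond that point, no algorithm can gain more than a factor $e^{O(\sqrt{\ln K})}\ln m$ in the worst case, unless the state reveals mistakes.

These separations concern long tasks and say nothing when $n$ is bounded. We have not determined the best exponent for annealed schedules, which lies in $(1,5]$, or the best constant in Proposition 4, which lies in $[2,23]$. It would also be useful to know what replaces these bounds when many different trajectories lead to the same reward.
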